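# THE PRICE OF DECENTRALIZATION IN MULTI-PLAYER BANDITS WITH UNKNOWN DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-player bandits with collision sensing, decentralized players can usually come close to the regret of a central controller. We show that this fails when means are player-dependent and feedback delays are unknown and arbitrary (fixed in advance), and we determine by how much. Consider $M\ge2$ players, $K\ge M$ arms, and instances on which a random assignment loses at most $\varepsilon\le1/2$ per player. In the worst case, a controller pays regret $\Theta(\varepsilon M)$ per unit of maximum delay. Decentralized players pay
$$\Theta\Big(\varepsilon M\,\min\Big\{\frac{K}{K-M},\ \frac1{\sqrt\varepsilon}\Big\}\Big),$$
with absolute constants. For $K=M$ and means at least $1/2$, we find the order of this coefficient on every instance. One algorithm attains these bounds. It uses known ranks, a known horizon and shared randomness, and knows nothing about the delays. When delays grow with time, even the minimax rates separate. For fixed $K\ge M\ge2$, any decentralized algorithm with worst-case regret $\tilde O(\sqrt T)$ under the delays $d_t=t$ has regret $\Omega(T/\log\log T)$ under other delays, on which a controller still achieves $\tilde O(\sqrt T)$.

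## 1 INTRODUCTION

Multi-player multi-armed bandits model radios that share a set of channels. In each round every player pulls an arm, and players who pull the same arm collide and earn nothing. A central controller can assign the arms directly, whereas decentralized players see only their own feedback.

A recurring finding is that decentralization costs little when collisions can be sensed, because deliberate collisions carry messages. This is known for identical means (Boursier & Perchet, 2019; Wang et al., 2020) and for player-dependent means (Shi et al., 2021). The paper that introduced DDSE (Anonymous), our starting point, reaches the same conclusion under delayed feedback, assuming identical means and independent sub-Gaussian delays. Its players estimate the delay distribution and apply an update only when everyone is very likely to have received it.

That waiting rule needs past delays to predict future ones, and outages break this link. A single player does not need the link: under arbitrary delays she pays only the order of the average gap per unit of maximum delay (Schlisselberg et al., 2025). We ask whether a team can do the same.

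The difficulty already appears for two players on two arms who have learned that they should trade places. If only one moves, they collide, and neither can be sure that her last message has arrived. Moving early risks a long collision, while moving late prolongs a poor assignment. This is the coordinated attack problem of distributed computing (Halpern & Moses, 1990; Varghese & Lynch, 1996), and it determines the cost of delay.

**Table 1:** Regret per unit of maximum delay $d$. Here $g$ is the expected gap of a random assignment, and $W\le Mg$ measures how much movement is needed to remove that gap (Section 2). The third row assumes means at least $1/2$.

| Setting | Result | Delay coefficient |
|---|---|---|
| Centralized | Theorem 1, Corollary 1 | $\Theta(g)$ |
| Decentralized, $d$ known or means known to be identical | Theorem 1, Corollary 1 | $\Theta(g)$ |
| Decentralized, lower bound | Theorem 1 | $\Omega\big(g+\min\{\sqrt W,\frac{W}{K-M}\}\big)$ |
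| Decentralized, our algorithm | Theorem 2 | $O\big(\min\{g+\sqrt W,\frac{Kg}{K-M}\}\big)$ |
| Decentralized, worst instance with $g\le\varepsilon M$ | Corollary 2 | $\Theta\big(\varepsilon M\min\{\frac K{K-M},\frac1{\sqrt\varepsilon}\}\big)$ |

### 1.1 CONTRIBUTION

We prove that the ratio between the decentralized and centralized costs of delay is unbounded. The hard delays are bounded, stationary and identically distributed, so they meet every part of the DDSE delay assumption except independence.

We give a matching algorithm, DERS (Decentralized Elimination with Rehearsed Switching). It moves players in two ways:

- **Rehearsal.** The players run $n$ exchanges with deadlines and switch in a random one. This costs about $\varepsilon nd+d/n$ per player, which is $\sqrt\varepsilon\,d$ for the best $n$.
- **Spare arms.** About $K-M$ players move to empty arms in each exchange, at no risk. This takes about $K/(K-M)$ exchanges.

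The lower bound shows that in the worst case no method improves on the better of these two by more than a constant factor. Finally, we show that growing delays separate the minimax rates for any number of spare arms.

Both separations use player-dependent means. When the means are known to be identical, we prove that the delay coefficient keeps its centralized order under arbitrary delays.

## 2 PRELIMINARIES

Let $2\le M\le K\le T$, and let $S=K-M$ be the number of spare arms. A fraction with denominator zero is read as $+\infty$. The letter $C$ denotes absolute constants.

The reward of player $j$ on arm $k$ lies in $[0,1]$ and has a fixed distribution with mean $\mu_{jk}$. All rewards are independent. A player who shares her arm gets zero. Her feedback for round $t$ consists of her reward, a collision indicator and the index $t$. She can use it from round $t+d_t^j$ on. Players know $K$, $M$, $T$ and their own ranks, and they share a random seed. A *centralized* algorithm chooses all arms and sees each player's feedback when it arrives.

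**Assumption 1** *The integers $d_t^j\ge1$ are arbitrary, unknown to the players, and chosen before play, independently of the rewards and of the players' randomness. We write $d=\max_{j,t\le T}d_t^j$.*

A *profile* is a vector $a\in[K]^M$, and a *matching* is a profile without collisions. Let $V(a)$ be the sum of $\mu_{ja_j}$ over the players who do not collide. Its maximum $V^*$ is attained at a matching. With $a(t)$ the profile played in round $t$, define
$$\Delta(a)=V^*-V(a),\qquad R_T=\mathbb E\sum_{t\le T}\Delta(a(t)).$$
Let $\Delta_{\min}$ be the difference in value between the best and second-best matchings, which is zero in case of a tie. Let $g=\mathbb E\Delta(\pi)$ for a uniformly random matching $\pi$. Then $g\ge\Delta_{\min}/2$.

Let $D(a,a')$ count the players whose arms differ in $a$ and $a'$. Define
$$G(m)=\min\{\mathbb E\Delta(\pi'):\ \mathbb ED(\pi,\pi')\le m\},\qquad W=\int_0^MG(m)\,dm,$$
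where the minimum is over pairs of random matchings $(\pi,\pi')$ with $\pi$ uniform. Thus $G(m)$ is the gap that remains after moving $m$ players on average. It is nonincreasing, with $G(0)=g$ and $G(m)=0$ for $m\ge M$. Put
$$\kappa=\min\Big\{g+\sqrt W,\ \frac{Kg}{S}\Big\},\qquad \Psi=\min\Big\{\frac{K^{10}\log T}{\Delta_{\min}},\ K^5\sqrt{T\log T}\Big\}.$$
Since $W\le Mg$ and $g\le M$, we have $g\le\kappa\le2\sqrt{Mg}\le2M$.

The *delay coefficient* $\kappa^*$ of an instance is the infimum of all $x$ for which some decentralized algorithm has $R_T\le xd+o(T)$, uniformly over delays and over relabelings of the arms. The centralized coefficient is defined in the same way.

## 3 ALGORITHM

Player $M$ is the leader and the others are followers. Let $B=C_0K^3\lceil\log T\rceil$ for a large absolute integer $C_0$. The intervals $(i^2B,\,i^2B+B]$, $i\ge1$, are *frames*, reserved for communication. All other rounds are *data rounds*.

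Data rounds are grouped into *cycles* of length $MK$, with one slot for each pair $e\in[M]\times[K]$. A *schedule* assigns a matching $\pi^e$ to each slot. A player has *read* round $t$ once her feedback for all rounds up to $t$ has arrived. This happens by round $t+d$.

**Algorithm 1** DERS (Leader)

```
Make all pairs active; all players start on the initial schedule.
for p = 0, 1, 2, ... do
    repeat                                      ▷ exploration phase p
        Call("report"); update the estimates and the radius δ
        if p = 0 then γ_0 ← ĝ / (10 K^3)
    until 4Mδ ≤ γ_p := 4^(-p) γ_0
    if p = 0 then Migrate along the main route
    compute a new schedule by Eliminate(γ_p)
    Migrate to it along the p-th minor route
    if exactly M pairs are active then send "stop" and exit
end for
```

### 3.1 EXPLORATION

The seed provides a uniform permutation $\rho$ of the arms. In slot $(i,k)$ of the initial schedule, player $j$ pulls $\rho(j+k\bmod K)$. Each slot thus holds a uniform matching, and each cycle samples every pair $M$ times.

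A player's *report* gives, for each arm, the number $n$ and the average of her collision-free rewards in the complete cycles she has read. Averages are rounded to the nearest multiple of $1/T$, and are $0$ if $n=0$. The reports form a matrix $\hat\mu$, and a hat marks any quantity computed from it. The radius $\delta$ is the largest value of $3\sqrt{\log(T)/n}$ over active pairs.

Eliminate$(\gamma)$ follows Boursier et al. (2020). It considers only matchings whose pairs were all active before the step, and breaks ties by a fixed rule. Let $\hat\pi$ be the empirically best one, and let $\pi^e$ be the empirically best one containing $e$. If none contains $e$, or if $\hat V(\pi^e)<\hat V(\hat\pi)-\gamma/2$, then $e$ becomes inactive and $\pi^e$ is set to $\hat\pi$.

### 3.2 COMMUNICATION

In a frame, player $j$ rests on arm $j$. Each round of the frame has at most one designated sender and receiver. The sender transmits 1 by pulling the receiver's arm and 0 by staying put (Boursier & Perchet, 2019). A frame has room for one message of $O(MK\log T)$ bits from the leader to each follower, and one back. Messages start with a 1, so that silence can be recognized.

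In a *call*, the leader writes a command in the next frame. Once a follower has read that frame, she answers in the next available frame. The call ends when the leader has read all the answers. **The timing of a call depends only on its starting round and the delays, not on its content.**

A command either requests a report or announces a schedule together with a starting round. In data rounds, each player follows the latest schedule she knows whose starting round has come. The command "stop" is not answered. After sending or reading it, a player keeps her arm of $\hat\pi$ in all remaining rounds, including frames.

### 3.3 MIGRATION

A *route* with $n$ stages of $r$ steps is a random sequence of matchings $\pi_0,\dots,\pi_{nr}$. For $J\subseteq[M]$, the *mixture* $\pi\oplus_J\pi'$ is the profile in which the players in $J$ follow $\pi'$ and the others follow $\pi$. The *cost* of the route is
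$$r\Big(\sum_{\ell=0}^{n-1}\mathbb E\Delta(\pi_{\ell r})+\max_{i,J}\mathbb E\Delta(\pi_{i-1}\oplus_J\pi_i)\Big).\tag{1}$$
To change a schedule, the leader draws one route per slot, all with the same $n$ and $r$. In the cost, each expectation is then replaced by its maximum over slots.

**Algorithm 2** Migrate (Leader)

```
w ← 0
for ℓ = 1, ..., n do
    x ← current round
    for i = (ℓ-1)r + 1, ..., ℓr do
        Call("from round x + w on, follow the i-th schedule of the route")
    end for
    wait for round x + w if it has not yet come
    w ← (current round) - x
end for
```

Players disagree only when a stage lasts longer than all earlier ones, and these overruns telescope. This is why mixtures enter (1) through a maximum rather than a sum.

The *main route* is the one that Lemma 6 constructs for $\hat\mu$, started from the initial schedule.

A step is *safe* if the players who move go to distinct arms that were empty before the step. For the *minor routes*, set
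$$(r,H)=(1,M)\ \text{ if }S=0,\qquad (r,H)=(2K,\,20K^4\gamma_0)\ \text{ if }S\ge1.$$
The $p$-th minor route has $n_p=\lceil\sqrt{H/\gamma_p}\rceil$ stages. One stage, chosen uniformly with fresh randomness, changes the old schedule into the new one. If $S\ge1$, it does so by the safe steps of Lemma 5. The other stages change nothing.

## 4 THEORETICAL ANALYSIS

### 4.1 DECENTRALIZED LOWER BOUND

**Theorem 1** *Fix an instance and an integer $d_0\in[1,T]$.*

*(a) Under the constant delay $d_0$, every algorithm has $R_T\ge gd_0$ on some relabeling of the arms. This includes centralized algorithms that know $d_0$.*

*(b) Suppose that $g>0$, all means are at least $\alpha>0$, and $T\ge d_0M/\sqrt W$. For every decentralized algorithm there are a relabeling, an integer $L\in[d_0,\,d_0M/\sqrt W]$, and a stationary delay process with every $d_t^j$ uniform on $\{d_0,L\}$, such that*
$$R_T\ge L\cdot\min\Big\{\frac{W}{4S},\ \frac{\sqrt{\alpha W}}{20}\Big\}.$$

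The proof, in Appendix E, does not use the content of the feedback. It remains valid if each feedback also reveals $\mu$ and carries arbitrary messages written by the other players in that round. The cost therefore comes neither from estimation nor from limited bandwidth.

### 4.2 DERS

**Theorem 2** *Under Assumption 1, on every instance, DERS has $R_T\le C(\kappa d+\Psi)$.*

For random delays, the bound holds with $d$ replaced by its expectation.

The proof conditions on the rewards, outside an event of probability $2T^{-5}$ (Appendix B.2). Let $\tau\le T$ be the last round in which some player has not stopped, maximized over the algorithm's randomness. Put
$$q=\sqrt{\tau B}+B,\qquad Y=3d+9q.$$
The conditional regret has three parts: data rounds of exploration phases, data rounds of migrations, and frames up to round $\tau$.

**Lemma 1** *$R_{expl}\le C(gY+\Psi)$.*

**Lemma 2** *$R_{mig}\le43\kappa Y$.*

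**Lemma 3** *$R_{com}\le Kq\le C(\kappa d+\Psi)$.*

Since $gY\le\kappa Y\le3\kappa d+18Kq$, these lemmas give Theorem 2.

**Corollary 1** *Under Assumption 1, regret $C(gd+\Psi)$ is achievable in each of the following cases:*

*(a) The algorithm is centralized.*

*(b) The players know $d$.*

*(c) The players know that $\mu_{jk}=\mu_k$ for all $j$, and $K>M$. Here $\Delta_{\min}$ in $\Psi$ denotes the difference between the $M$-th and $(M+1)$-th largest means.*

With identical means and $K=M$, any fixed matching has zero regret.

**Corollary 2** *The centralized delay coefficient of every instance is $\Theta(g)$. For decentralized players:*

*(a) If $K=M$ and all means are at least $1/2$, then $\kappa^*=\Theta(g+\sqrt W)$.*

*(b) For all $K\ge M\ge2$ and $\varepsilon\in(0,1/2]$,*
$$\sup_{g\le\varepsilon M}\kappa^*=\Theta\Big(\varepsilon M\min\Big\{\frac K{K-M},\ \frac1{\sqrt\varepsilon}\Big\}\Big).$$

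*All implied constants are absolute.*

### 4.3 GROWING DELAYS

Say that delays have *stretch* $c$ if $t+d_t^j\le ct$ for all $j$ and $t\le T$. For example, a queue that processes feedback at half the rate of play produces $d_t^j=t$, which has stretch 2.

**Theorem 3 (Comparison)** *Let $K\ge M\ge2$.*

*(a) One centralized algorithm has $R_T\le CK^2\sqrt{cT\log T}$ for every $c$ and all delays of stretch $c$.*

*(b) For each $c_0$, one decentralized algorithm has $R_T\le CK^3\sqrt{c_0cT\log T}$ for all delays of stretch $c\le c_0$.*

*(c) Let $A\ge1$ and $T\ge256A^2$. Suppose a decentralized algorithm has $R_T\le A\sqrt T$ on every instance when $d_t^j=t$. Then on some instance and some delays of stretch $512A^2$,*
$$R_T\ge\frac{T}{32\lceil\log_2(512A^2)\rceil}.$$

Taking $A$ polylogarithmic in $T$ gives the separation stated in the abstract. Part (b) shows that the obstacle is not knowing the stretch in advance.

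## 5 CONCLUSION

With player-dependent means and unknown delays, sensing collisions is not enough to match a controller. The worst-case cost of delay is multiplied by the smaller of $K/(K-M)$ and $1/\sqrt\varepsilon$, up to absolute constants.

Three points remain open. For $M<K<2M$, our bounds match in the worst case but not on every instance. The delay-free term $\Psi$ has much larger powers of $K$ than the bounds of Shi et al. (2021). Finally, the main route uses linear programs of exponential size, and we make no claim of computational efficiency.

## REFERENCES

Anonymous. Multi-player multi-armed bandits with delayed feedback. Manuscript under double-blind review. A paper of the same title by Fan et al. appeared in *IJCAI*, 2025.

I. Bistritz, Z. Zhou, X. Chen, N. Bambos, and J. Blanchet. No weighted-regret learning in adversarial bandits with delays. *JMLR*, 2022.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

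E. Boursier, E. Kaufmann, A. Mehrabian, and V. Perchet. A practical algorithm for multiplayer bandits when arm means vary among players. *AISTATS*, 2020.

S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.

C. Dwork, N. Lynch, and L. Stockmeyer. Consensus in the presence of partial synchrony. *JACM*, 1988.

J. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *JACM*, 1990.

C.-Y. Hong et al. Achieving high utilization with software-driven WAN. *SIGCOMM*, 2013.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*, 2022.

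T. Mizrahi and Y. Moses. Software defined networks: It's about time. *INFOCOM*, 2016.

H. Qiu, M. Zhang, and J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.

O. Schlisselberg, T. Lancewicki, P. Auer, and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.

C. Shi, W. Xiong, C. Shen, and J. Yang. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. *NeurIPS*, 2021.

G. Varghese and N. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. *Information and Computation*, 1996.

P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

## A RELATED WORK

For player-dependent means without delay, Boursier et al. (2020) introduced the elimination scheme we use. Shi et al. (2021) obtained regret $\tilde O(M^2K\log T/\Delta_{\min})$, which approaches the centralized lower bound. When collisions reveal nothing, Bubeck et al. (2021) still achieve $\tilde O(\sqrt T)$ regret, and Liu & Sellke (2022) prove a polynomial loss in gap-dependent regret. Our lower bounds hold even though every collision is reported.

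For one player, Lancewicki et al. (2021) proved the analogue of Theorem 1(a), and Schlisselberg et al. (2025) matched it under arbitrary delays. Bistritz et al. (2022) treat growing delays in bandits and games. Qiu et al. (2026) treat unknown delays in decentralized convex optimization, where there are no collisions.

Several of our tools come from distributed computing. Varghese & Lynch (1996) showed that the best disagreement probability for coordinated attack in $n$ rounds is about $1/n$. We borrow both their chain of indistinguishable runs and their random decision level. Growing timeouts go back to Dwork et al. (1988). In network updates, Hong et al. (2013) bound the number of congestion-free steps by the inverse of the spare capacity, and Mizrahi & Moses (2016) use timed swaps. Our contribution is the resulting regret law, including the quantity $W$, the many-player lower bound and the matching routes.

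## B PROOF OF THEOREM 2

### B.1 AUXILIARY LEMMAS

**Lemma 4** *(a) There are $\beta_{jk}\ge0$ and $v_k\ge0$ such that, for every matching $\pi$,*
$$\Delta(\pi)=\sum_{(j,k)\in\pi}\beta_{jk}+\sum_{k\text{ empty in }\pi}v_k,\qquad\text{and hence}\qquad g=\frac1K\sum_{j,k}\beta_{jk}+\frac SK\sum_kv_k.$$
*(b) Every matching has gap at most $Kg$, and $W\ge g/(2K)$.*

*(c) For any matchings, $\Delta(\pi\oplus_J\pi')\le\Delta(\pi)+D(\pi,\pi')$.*

*(d) If the step from $\pi$ to $\pi'$ is safe, then $\pi\oplus_J\pi'$ is a matching with gap at most $\Delta(\pi)+\Delta(\pi')$.*

**Proof** (a) Linear programming duality for the assignment problem gives $u_j\in\mathbb R$ and $v_k\ge0$ with $u_j+v_k\ge\mu_{jk}$ and $\sum_ju_j+\sum_kv_k=V^*$. Take $\beta_{jk}=u_j+v_k-\mu_{jk}$.

(b) The first claim follows from (a), since no arm is empty when $S=0$. In the definition of $G(m)$ we have $P(\pi\ne\pi')\le m$. Hence $G(m)\ge g-Kgm$, and we integrate over $[0,1/K]$.

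(c) A player whose arm is the same in both matchings does not collide in the mixture.

(d) The mixture is a matching because the new arms are distinct and were empty. Each of its pairs belongs to $\pi$ or $\pi'$. An arm occupied in both matchings has the same occupant in both, so it is occupied in the mixture. Now apply (a). □

**Lemma 5** *If $S\ge1$, any matching can be changed into any target matching by $\lfloor2K/S\rfloor$ safe steps. If the start is uniform and the target is a fixed optimal matching, every matching along the way has expected gap at most $2g$.*

**Proof** Call the arms outside the target matching *spare*. In each step, every player whose target arm is empty moves to it. Among the other players who sit on someone else's target, as many as possible move to empty spare arms, with players and arms chosen uniformly. Such a step is safe, and each player moves at most twice in total.

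At most $2M/S$ steps contain $S$ moves. A step with fewer moves leaves an empty spare arm unused. After it, nobody sits on another player's target, so the next step finishes. The total is at most $2M/S+2=2K/S$, and we pad with idle steps.

For the second claim, optimality of the target gives $\beta_{jk}=0$ on its pairs and $v_k=0$ on spare arms. The law of each intermediate matching is invariant under permuting the spare arms, and under permuting the players together with their targets. The number of players on spare arms equals the number of empty targets, and is at most $\min(M,S)$. Therefore:

- A player is on a given other player's target with probability at most $1/K$, because nobody moves to such an arm.
- A player is on a given spare arm with probability at most $\min(M,S)/(MS)\le2/K$.
- A given target is empty with probability at most $\min(M,S)/M\le2S/K$.

Lemma 4(a) gives the bound $2g$. □

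**Lemma 6** *If $g>0$, there is a route from a uniform matching to an optimal matching with $r=1$, cost at most $8\kappa$, and $n\le4K^2\kappa/g$.*

**Proof** If $\kappa=Kg/S$, use Lemma 5. Then $n\le2\kappa/g$, and by Lemma 4(d) the cost is at most $2gn+4g\le8\kappa$.

Otherwise $\kappa=g+b$ with $b=\sqrt W\le M$. Let $I\ge0$ be the least integer with $2^Ib\ge M$, and let $n=2^I$. By Lemma 4(b),
$$n\le 2M/b=2Mb/W\le4K^2\kappa/g.$$
Given the uniform matching $\pi_0$, draw $\varphi_0,\dots,\varphi_I$ so that $(\pi_0,\varphi_i)$ attains $G(2^ib)$. Then $\varphi_I$ is optimal. Set $\pi_1=\varphi_0$. For each $i\ge1$, jump from $\varphi_{i-1}$ to $\varphi_i$ at one step chosen independently and uniformly in $(2^{i-1},2^i]$.

The first step moves at most $b$ players in expectation. Each step in $(2^{i-1},2^i]$ moves at most $(2^{i-1}b+2^ib)/2^{i-1}=3b$. By Lemma 4(c), every mixture has expected gap at most $g+3b$. Since $mG(m)\le2\int_{m/2}^mG$,
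$$\sum_{\ell<n}\mathbb E\Delta(\pi_\ell)\le g+\sum_{i=1}^I2^{i-1}G(2^{i-1}b)\le g+\frac{2W}b.$$
The cost is therefore at most $2g+5b$. □

**Lemma 7** *At most $\sqrt{xB}$ of the first $x$ rounds lie in frames. A call that begins in round $x$ lasts at most $3d+9(\sqrt{xB}+B)$ rounds.*

**Proof** The first claim is immediate. The next frame after round $x$ ends by $x+2\sqrt{xB}+2B$. So the command is read by round
$$x_1=x+2\sqrt{xB}+2B+d\le2x+3B+d.$$
Likewise, the answers are read by round $x_1+2\sqrt{x_1B}+2B+d$. Finally, $2\sqrt{x_1B}\le3\sqrt{xB}+5B+d$. □

In particular, every call of DERS lasts at most $Y$ rounds.

**Lemma 8** *Fix the delays and the starting round of a migration. If its calls last at most $Y$ rounds each, then its expected regret in data rounds is at most $Y$ times the cost of the route.*

**Proof** All times in Algorithm 2 are determined by the delays and the starting round, so they do not depend on the route drawn.

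Let stage $\ell$ begin in round $x_\ell$ with $w=w_\ell$. Then $0=w_1\le\dots\le w_{n+1}\le rY$. In the rounds $[x_\ell,x_\ell+w_\ell)$, everyone follows $\pi_{(\ell-1)r}$. These intervals contribute at most $rY$ times the sum in (1).

In each round of $[x_\ell+w_\ell,x_\ell+w_{\ell+1})$, some call $i$ is in progress and all earlier calls are complete. In a data round the profile is $\pi_{i-1}\oplus_J\pi_i$, where $i$ and $J$ do not depend on the route. These intervals have total length $\sum_\ell(w_{\ell+1}-w_\ell)\le rY$, so they contribute at most $rY$ times the maximum in (1).

Cutting the migration at the horizon only removes nonnegative terms. □

### B.2 EXPLORATION

Generate the rewards from independent tables, one per pair. The $n$-th collision-free data pull of a pair returns entry $n$ of its table. By Hoeffding's inequality, with probability at least $1-2K^2T^{-7}\ge1-2T^{-5}$, the average of the first $n$ entries is within $2\sqrt{\log(T)/n}$ of the mean, for all tables and all $n\le T$. The complementary event contributes at most $1$ to the regret.

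Fix tables in this good event. Including rounding, all estimates of active pairs are accurate to $\delta$. Expectations are now over the algorithm's randomness.

**Elimination.** Suppose $4M\delta\le\gamma$ and all optimal matchings are active. Estimated values of active matchings are accurate to $\gamma/4$. An optimal $\pi^*$ has $\hat V(\pi^*)\ge V^*-\gamma/4\ge\hat V(\hat\pi)-\gamma/2$, so its pairs survive. Also $V(\pi^e)\ge\hat V(\hat\pi)-3\gamma/4\ge V^*-\gamma$. By induction,
$$\text{Eliminate}(\gamma)\text{ keeps all optimal pairs and returns matchings of gap at most }\gamma.\tag{2}$$
If DERS stops, every slot holds the optimal matching. So only the three parts listed in Section 4.2 carry regret.

**Phase 0.** Put $\underline\gamma=g/(11K^3)$. All estimated gaps, including those of colliding profiles, are accurate to $2M\delta$. If $4M\delta\le\underline\gamma$, then $\hat g\ge10g/11$ and the phase ends.

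Conversely, when the phase ends, gaps are accurate to $\gamma_0/2\le\hat g/160$, and $\hat W\le W+M\gamma_0/2$. With Lemma 4(b), this gives
$$\frac g{11K^3}\le\gamma_0\le\frac g{9K^3},\qquad\hat W\le2W,\qquad\hat\kappa\le2\kappa.\tag{3}$$
Reports use complete cycles, which sample all pairs equally. Hence the reports in phase 0, its length and its final $\hat\mu$ do not depend on $\rho$. The initial matchings remain uniform under our conditioning.

Let $\gamma_*=\Delta_{\min}/(22K^3)\le\underline\gamma$. By (2), DERS stops after the first phase with $\gamma_p<\Delta_{\min}$. So every phase $p\ge1$ that begins has $\gamma_p\ge\Delta_{\min}/4\ge\gamma_*$.

**Proof of Lemma 1** Write $\gamma=\underline\gamma$ for phase 0 and $\gamma=\gamma_p$ for phase $p\ge1$. Each complete cycle of a phase samples every active pair. Once $\lceil144M^2\log(T)/\gamma^2\rceil$ cycles have been played, the phase ends within $d$ rounds and two calls. It therefore has at most
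$$CK^4\log(T)/\gamma^2+3Y\tag{4}$$
data rounds.

The expected gap per data round is $g$ in phase 0, and at most $4\gamma_p$ in phase $p\ge1$. Hence
$$R_{expl}\le CgY+g\min\Big\{T,\frac{CK^{10}\log T}{g^2}\Big\}+\sum_{p\ge1}4\gamma_p\min\Big\{T,\frac{CK^4\log T}{\gamma_p^2}\Big\},$$
where the sum is over phases that begin. The second term is at most $C\Psi$, since $g\ge\Delta_{\min}/2$. The $\gamma_p$ are geometric, so the sum is at most $C\min\{K^4\log(T)/\gamma_*,\,K^2\sqrt{T\log T}\}\le C\Psi$. □

### B.3 MIGRATION

**Proof of Lemma 2** By Lemma 6 and (3), the main route has $n\le4K^2\hat\kappa/\hat g\le\kappa/\gamma_0$ steps. Its true cost is at most
$$8\hat\kappa+(n+1)\gamma_0/2\le17\kappa.$$
It ends at matchings of gap at most $\gamma_0/2$. Its starting round does not depend on the algorithm's randomness, so Lemma 8 applies.

For the minor routes, we first check that
$$r\sqrt{H\gamma_0}\le\kappa.\tag{5}$$
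If $S\ge1$, the left side is $2\sqrt{20}K^3\gamma_0\le g$ by (3). If $S=0$, it is $\sqrt{M\gamma_0}\le\sqrt W$ by (3) and Lemma 4(b).

Condition on everything before the $p$-th minor migration. The old and new matchings have gap at most $4\gamma_p$. Every mixture has gap at most $H$. For $S=0$ this is trivial. For $S\ge1$ it follows from Lemma 4(b,d), because $H\ge Kg$.

A given stage makes the change with probability $1/n_p$. Using $\gamma_p\le H$, the cost is at most
$$r\big(4\gamma_pn_p+4\gamma_p+H/n_p\big)\le13r\sqrt{H\gamma_p}\le13\cdot2^{-p}\kappa.$$
Summing and applying Lemma 8 gives $R_{mig}\le(17+26)\kappa Y$. □

### B.4 COMMUNICATION

**Proof of Lemma 3** Lemma 7 gives $R_{com}\le Kq$. Since $\tau\le T$, we have $Kq\le CK^4\sqrt{T\log T}$.

Now suppose $\Delta_{\min}>0$. The main migration has at most $\kappa/\gamma_*$ calls. By (5), the $p$-th minor migration has $rn_p\le2\kappa/\gamma_p$ calls, and these sum to at most $3\kappa/\gamma_*$. There are at most $g/\gamma_*$ phases. Adding the frames, the bounds (4), the migrations and the final command gives
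$$\tau\le q+\frac{CK^4\log T}{\gamma_*^2}+\frac{C\kappa Y}{\gamma_*}.$$
We have $q^2\le2\tau B+2B^2$, $B\le q$ and $\kappa\ge\gamma_*$. Therefore
$$q^2\le CB\Big(\frac{K^4\log T}{\gamma_*^2}+\frac{\kappa d}{\gamma_*}+\frac{\kappa q}{\gamma_*}\Big).$$
Solving for $q$ with $\kappa\le2K$ and $B\le CK^3\log T$, and then using the AM-GM inequality, gives
$$Kq\le C\Big(\frac{K^5\log T}{\gamma_*}+\sqrt{\kappa d\cdot\frac{K^2B}{\gamma_*}}\Big)\le C\Big(\kappa d+\frac{K^8\log T}{\Delta_{\min}}\Big).\qquad\square$$

## C PROOFS OF THE COROLLARIES

**Proof of Corollary 1** For (a) and (b), replace the migrations after each phase by one simultaneous switch to the new schedule. A controller can switch at once. A leader who knows $d$ makes one call, sets the starting round by Lemma 7 (capped at $T+1$), and waits for it.

The switch takes at most $Y+1$ rounds. The expected gap in its data rounds is $g$ after phase 0 and at most $4\gamma_p$ after phase $p\ge1$. There are at most $g/\gamma_*$ switches. Appendix B thus applies with $g$ in place of $\kappa$.

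For (c), make two changes.

First, replace the main route by one safe step that moves the players onto the arms used by an empirically best matching. Since the means are identical, the resulting matching has gap at most $\gamma_0$. By Lemma 4(d), the cost is at most $2g+\gamma_0\le3g$.

Second, stop when the active pairs involve only $M$ arms, and in that case set all slots to $\hat\pi$ before the last migration. By (2), these arms are optimal, and the condition holds once $\gamma_p<\Delta_{\min}$.

We still have $g\ge\Delta_{\min}/2$. Since $S\ge1$, inequality (5) holds with $g$ in place of $\kappa$, and so does the rest of Appendix B. □

**Proof of Corollary 2** The centralized claim follows from Theorem 1(a) with $d_0=T$ and from Corollary 1(a).

Theorem 2 gives $\kappa^*\le C\kappa$. If $g>0$ and all means are at least $1/2$, apply Theorem 1 with $d_0=\lfloor T\sqrt W/M\rfloor$ and let $T\to\infty$. This gives
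$$\kappa^*\ge\max\big\{g,\ \min\{W/(4S),\ \sqrt W/29\}\big\}.\tag{6}$$
Part (a) follows. The upper bound in (b) follows from $\kappa\le\min\{2\sqrt{Mg},Kg/S\}$.

For the lower bound in (b), take $\mu_{jk}=1/2+\varepsilon\mathbb 1\{j=k\}$. The gap of a matching is $\varepsilon$ times the number of players $j$ who are not on arm $j$. So $g=\varepsilon M(1-1/K)\ge\varepsilon M/2$ and $G(m)\ge g-\varepsilon m$. Hence $W\ge g^2/(2\varepsilon)\ge\varepsilon M^2/8$. Substitute in (6) and use $K/S=1+M/S$. □

## D PROOF OF THEOREM 3

For (a) and (b), we work on the good event of Appendix B.2.

**(a)** Use no frames. At the start of every cycle, run Eliminate$(4M\delta)$ on the current reports. Every active pair has been sampled in every earlier cycle.

At a cycle starting in round $t\ge2cMK$, all rounds up to $t/c$ have been read. So each active pair has at least $t/(2cMK)$ samples. By (2), the gap in this cycle is at most $CM\sqrt{cMK\log(T)/t}$. The earlier cycles cost at most $M\min\{T,3cMK\}\le M\sqrt{3cMKT}$. Summing proves (a).

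**(b)** In every frame, let each player send her report to all the others. This fits in $B$ rounds. At a cycle starting in round $t$, each player runs Eliminate$(4M\delta)$ on the reports of the last frame that ended by round $t/c_0$, or on empty reports if there is none. Everyone has read that frame, so all compute the same schedule.

If $t\ge Cc_0cB$, that frame starts after round $t/(5c_0)$. By then all rounds up to $t/(5c_0c)$ have been read, and at least half of them are data rounds. Each active pair thus has at least $t/(Cc_0cMK)$ samples, and we sum as in (a). The earlier rounds and the frames together cost at most $CM\sqrt{c_0cBT}$.

**(c)** Put
$$h_0=\Big\lfloor\frac T{256A^2}\Big\rfloor\ge\frac T{512A^2},\qquad\varepsilon=\frac1{8\sqrt{h_0}},\qquad n=\lceil\log_2(512A^2)\rceil.$$
Draw a uniform sign $\omega$. Use Bernoulli rewards with $\mu_{11}=\mu_{22}=\frac12+\omega\varepsilon$ and $\mu_{12}=\mu_{21}=\frac12-\omega\varepsilon$, and set all other means to zero. Then $V^*=1+2\varepsilon$, and two facts hold:

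- If $(a_1,a_2)\notin\{(1,2),(2,1)\}$, then $\Delta(a)\ge1/2$.
- If player 1 is not on her optimal arm, then $\Delta(a)\ge4\varepsilon$.

Call the run with $d_t^j=t$ the *base run*. Couple all runs through the same rewards and randomness. Let $a_h^j(t)$ be the action of player $j$ in round $t$ if she receives her base-run feedback for rounds up to $h$ at its usual times, and nothing else.

To *cut* a player at $h$ means to postpone her feedback for all later rounds to round $T+1$. Cuts at $h\ge h_0$ give stretch $T/h_0\le512A^2$. Suppose each player is cut at $h$ or at $2h$. Through round $2h$, only feedback from rounds up to $h$ is available, so the run agrees with the base run until then. Consequently, a player cut at $h'\in\{h,2h\}$ plays $a_{h'}^j(t)$ in every round $t$.

Let $t$ be uniform on $[T]$. In the base run, player 1 is off her optimal arm with probability at most $A\sqrt T/(4\varepsilon T)\le1/8$. Her base action is $a^1_{2^nh_0}(t)$, because $2^nh_0\ge T$.

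Each round has at most two observations that depend on $\omega$. Each has Kullback-Leibler divergence $2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le11\varepsilon^2$. By the chain rule and Pinsker's inequality, the two laws of the first $h_0$ rounds are within total variation $\sqrt{11/64}<1/2$. So $a^1_{h_0}(t)$ is off the optimal arm with probability at least $1/4$.

It follows that, for some $h=2^ih_0$ with $0\le i<n$,
$$P\big(a_h^1(t)\ne a_{2h}^1(t)\big)\ge\frac1{8n}.$$
Compare the run in which everyone is cut at $h$ with the run in which player 1 is instead cut at $2h$. Player 2 acts identically in both. Whenever player 1 acts differently, at least one of the two profiles has gap at least $1/2$. The two regrets, averaged over $\omega$, therefore sum to at least $T/(16n)$. For some sign, one of them is at least $T/(32n)$. □

## E PROOF OF THEOREM 1

Relabel the arms uniformly at random. It suffices to bound the regret averaged over relabelings. Profiles are written in the original labels.

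The *repair* $\mathrm{rep}(a)$ of a profile keeps the players who do not collide and sends the others to distinct remaining arms. It follows a fixed rule in the labels that the players see. Hence the repair of a profile chosen without feedback is a uniform matching. If $N(a)$ players collide in $a$ and all means are at least $\alpha\ge0$, then
$$\Delta(a)\ge\Delta(\mathrm{rep}(a))+\alpha N(a).\tag{7}$$

Call the run with constant delay $d_0$ the *base run*. Its first $d_0$ profiles are chosen without feedback, so by (7) they cost at least $gd_0$. This proves (a).

For (b), put
$$b=\min\Big\{\frac W{4S},\ \frac{\sqrt{\alpha W}}{20}\Big\},\qquad\lambda=S+\frac{96b}\alpha.$$
If the first term attains the minimum, then $S\ge5\sqrt W$. Otherwise $96b/\alpha\ge\sqrt W$. Therefore
$$\lambda\ge\sqrt W,\qquad 2\lambda b\le\frac W2+\frac{192}{400}W\le W.\tag{8}$$

**Step 1: movement needs spare arms or risks collisions.** Given profiles $x$ and $y$, call player $j$ *exposed* if $\{x_j,y_j\}$ meets $\{x_i,y_i\}$ for some $i\ne j$. Let $Z(x,y)$ be the number of exposed players.

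The sets $\{x_j,y_j\}$ of the $M-Z$ other players are pairwise disjoint. So at most $K-(M-Z)=S+Z$ of them have two elements. Also, every player who collides in $x$ or in $y$ is exposed. Hence
$$D(x,y)\le S+2Z,\qquad N(x)\le Z,\qquad N(y)\le Z.\tag{9}$$
For a uniformly random set $J$, each exposed player collides in $x\oplus_Jy$ with probability at least $1/4$. By (7),
$$\mathbb E_J\,\Delta(x\oplus_Jy)\ge\alpha Z/4.\tag{10}$$

**Step 2: the delay processes.** Let $n\ge2$ be a power of two with $n\le M/\sqrt W$, and let $L=nd_0\le T$. Draw $U$ uniformly modulo $4L$ and, independently, a uniform set $J\subseteq[M]$. Define
$$d_t^j=\begin{cases}L&\text{if }\big(t-U-d_0\mathbb 1\{j\in J\}\big)\bmod4L\in\{1,\dots,2L\},\\ d_0&\text{otherwise.}\end{cases}$$
This process is stationary, and each delay is uniform on $\{d_0,L\}$. If the regret is at least $bL$ for one of these processes, we are done. Assume that it is less than $bL$ for each of them. We show that the base run then has regret at least $bd_0$, which proves (b) with $L=d_0$.

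Couple all runs through the same relabeling, rewards and randomness. For an integer $h$, let $a_h(t)$ be the profile of actions that the players would take in round $t$ if each received her base-run feedback for rounds up to $h$, with delay $d_0$, and nothing else. For $h\le0$, this profile uses no feedback. For $h\ge t-d_0$, it is the base profile.

Fix $J$ and suppose $U\equiv h$ with $h\in(-d_0,L-d_0]$. Among rounds $t\le L$, player $j$ has delay $L$ exactly when $t>h+d_0\mathbb 1\{j\in J\}$. None of that feedback arrives by round $L$.

Through round $h+d_0$, only feedback from rounds up to $h$ is available. By induction, the run agrees with the base run until then. So all feedback received by round $L$ is base-run feedback, and the profile in every round $t\le L$ is
$$a_h(t)\oplus_Ja_{h+d_0}(t).$$
Write $Z_h(t)=Z(a_h(t),a_{h+d_0}(t))$, which does not depend on $J$. Each value of $h$ has probability $1/(4L)$. By (10) and our assumption,
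$$\sum_{h\in(-d_0,L-d_0]}\ \sum_{t\le L}\mathbb EZ_h(t)\le\frac{16bL^2}\alpha.\tag{11}$$

**Step 3: the base run moves slowly.** Independently choose $t$ uniformly in $(L/2,L]$ and $h$ uniformly in $(-d_0,0]$. Consider the chain
$$a_h(t),\ a_{h+d_0}(t),\ \dots,\ a_{h+nd_0}(t).$$
Let $\pi$ and $\pi'$ be the repairs of its two ends. Then $\pi$ is uniform, and $\pi'$ is the repair of the base profile in round $t$.

Apply (9) to the $n$ links and to the two repairs. The repairs are charged to the first and last links, which are distinct because $n\ge2$. With (11), this gives
$$\mathbb ED(\pi,\pi')\le nS+3\,\mathbb E\sum_{i=0}^{n-1}Z_{h+id_0}(t)\le nS+3\cdot\frac2{Ld_0}\cdot\frac{16bL^2}\alpha=n\lambda.$$
By the definition of $G$ and by (7), the base run has regret at least $\frac{nd_0}2G(n\lambda)$ in the rounds $(nd_0/2,\,nd_0]$.

**Step 4: summing over scales.** For $n=2,4,8,\dots$, these windows are disjoint from each other and from the first $d_0$ rounds. By (8), $G(n\lambda)=0$ whenever $n>M/\sqrt W$, so those terms may be included. Since $G$ is nonincreasing and $G(0)=g$, the regret of the base run is at least
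$$d_0\Big(g+\sum_{i\ge1}2^{i-1}G(2^i\lambda)\Big)\ \ge\ \frac{d_0}{2\lambda}\int_0^\infty G(m)\,dm\ =\ \frac{d_0W}{2\lambda}\ \ge\ bd_0,$$
where the last step is (8). □
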